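# SCAD SELECTION IN MULTI-STAGE SURVEYS WITH UNRESTRICTED WEIGHTS AND CLUSTER SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how strong a regression coefficient must be for a given survey design to detect it, with no restriction on weights or cluster sizes. The answer is the root ρ of an explicit equation in the inclusion probabilities, the cluster sizes and the logarithm of the number of covariates. We consider well-conditioned generalized linear models with bounded variance function, and multi-stage designs that are negatively dependent at each stage. If covariates and residuals are bounded and the number of active variables is at most a small multiple of 1/ρ, then SCAD with shrunken weights has the oracle property for signals above a constant multiple of ρ. In logistic regression, when informative sampling and dependence within clusters are allowed, no method succeeds below another multiple of ρ, whatever the design. We also give an oracle theorem for the ordinary weights and unbounded data, which contains and sharpens the theorem of Xu, Chen and Mantel.

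KEY WORDS: Informative Sampling, Minimax Rate, Multi-Stage Design, Oracle Property, SCAD, Weight Trimming.

## RÉSUMÉ

Nous associons à chaque plan à plusieurs degrés un niveau critique ρ, sans restriction sur les poids ni sur la taille des grappes. Pour un plan à dépendance négative et un modèle bien conditionné, assez parcimonieux, à covariables, résidus et fonction de variance bornés, le SCAD à poids réduits possède la propriété d'oracle dès que les signaux dépassent un multiple de ρ. En régression logistique, si l'échantillonnage informatif et la dépendance intra-grappe sont permis, aucune méthode ne réussit sous un autre multiple de ρ. Nous traitons aussi les poids usuels et les données non bornées.

MOTS-CLÉS : Échantillonnage informatif; plan à plusieurs degrés; propriété d'oracle; SCAD; troncature des poids; vitesse minimax.

## 1. INTRODUCTION

The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) selects variables and estimates their coefficients in a single fit. Xu, Chen and Mantel (2010) brought it to survey data. They considered a fixed number of covariates, clusters of bounded size, simple random sampling at two stages and a constant first-stage sampling fraction. Their theorem states that some local maximizer of the weighted penalized likelihood is sparse and converges at the rate $n^{-1/2+\delta}$.

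Later work added a BIC-type criterion (Xu, Chen and Mantel 2013), longitudinal data (Wang, Wang and Wang 2014; Dumitrescu, Qian and Rao 2021) and a design-based oracle theory (Zhao, Haziza and Wu 2022). Jasiak and Tuvaandorj (2026) study the weighted Lasso in growing dimension, with independent observations and bounded weights. To our knowledge, this literature stays in the regular regime, where the weighted score has essentially the root-$n$ order. It does not say what a given irregular design can detect. For independent unweighted data, the high-dimensional oracle theory is well developed (Fan and Lv 2011; Fan, Xue and Zou 2014; Loh and Wainwright 2017).

In this article, we answer that question one design at a time. Let $\rho(t)$ solve

$$\rho=\frac1N\sum_{i=1}^N\min\Big\{1,\frac{t\,d_i}{\rho}\Big\},\qquad d_i=\max_{v\ni i}\frac{|v|}{N\pi_v},\tag{1}$$

where $v$ runs over the sampling units of all stages that contain element $i$, and $\pi_v$ is the inclusion probability of $v$. Our upper bounds assume negative dependence at each stage, a bounded variance function and a well-conditioned information matrix.

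Theorem 1 treats the ordinary weights and unbounded data. Theorem 2 treats bounded covariates and residuals, with at most of order $1/\rho$ active variables among $p$. It shows that SCAD with shrunken weights recovers signals of order $\rho(\log(p/\alpha))$ with probability $1-\alpha$. Theorem 3 shows that this order is minimax for logistic regression, for every such design, every $p$ and every $\alpha\le1/4$, over populations that allow informative sampling and dependence within clusters.

The closest precedent for (1) is Ma, Zhu, Jiao and Wainwright (2022). For a single mean under independent draws, they showed that discarding large importance weights is minimax for each sampling distribution. Heavy-tailed weights and cluster sizes are also studied by Ma and Wang (2020) and Chiang, Sasaki and Wang (2023), and minimax unbiased estimation of a total by Aronow and Lopatto (2026). Measuring trimming bias by the weight that has been lost is an idea of Bottou et al. (2013). Our optimization argument adapts Zhang (2013), Fan, Liu, Sun and Zhang (2018) and Feng and Zhang (2019). What is new here is the level (1) for multi-stage designs, its estimation from the sample, and the matching bounds for selection.

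Section 2 sets up the model and the estimator. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE FRAMEWORK OF SAMPLE-BASED SCAD

### 2.1 Super-population model

The population $D=\{1,\dots,N\}$ is divided into primary sampling units (PSUs). The frame and the design are fixed, and the data $(y_i,x_i)\in\mathbb R\times\mathbb R^p$ are random. Data in different PSUs are independent, and dependence inside a PSU is arbitrary. The law of $(y_i,x_i)$ may vary with $i$, and hence with its inclusion probability. In this sense the design may be informative.

Write $\bar E u=N^{-1}\sum_iEu_i$. The working model is the natural exponential family $c(y)\exp\{\theta y-b(\theta)\}$ with $\theta=x^T\beta$. We assume that the target $\beta_0$ satisfies

$$\bar E(xe)=0,\qquad e_i=y_i-b'(x_i^T\beta_0).\tag{2}$$

This holds if every element follows the model, and also if only an element drawn at random from $D$ does. Let $S$ be the support of $\beta_0$, $s=|S|$, $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$ (infinite if $s=0$), and $X_i=\|x_i\|_\infty$.

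### 2.2 The estimator and its oracle property

For weights $\omega_i\ge0$ that vanish outside the sample, put

$$L(\beta)=\frac1N\sum_i\omega_i\{b(x_i^T\beta)-y_ix_i^T\beta\},\qquad Q_n(\beta)=-N\Big\{L(\beta)+\sum_j\phi_\lambda(|\beta_j|)\Big\}.$$

Here $\phi_\lambda(0)=0$ and $\phi'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for $x\ge0$, with $a>2$.

The local linear approximation (LLA) algorithm of Zou and Li (2008) moves from $\beta'$ to a minimizer of the convex function

$$F_{\beta'}(\beta)=L(\beta)+\sum_j\phi'_\lambda(|\beta'_j|)|\beta_j|.$$

A point $\beta'$ is *stationary* if it minimizes $F_{\beta'}$. Every local maximizer of $Q_n$ is stationary. The oracle estimator $\hat\beta^o$ minimizes $L$ over vectors supported on $S$.

For an integer $q\ge\max(s,1)$, we say that *the oracle property of order $q$* holds if:

- **O1.** $\hat\beta^o$ exists, is unique, has the signs of $\beta_0$, and is a strict local maximizer of $Q_n$.
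- **O2.** No other stationary point has at most $q$ non-zero components. If $q\ge p$, then $\hat\beta^o$ is the unique global maximizer.
- **O3.** LLA started at zero is well defined and equals $\hat\beta^o$ after at most $C\log(2q)$ steps.

Throughout, $c$ and $C$ are positive constants that depend only on $a$, $\sup b''$, and the quantities $m$, $\kappa$ and (in Theorem 2) $B$ introduced below.

## 3. PROPERTIES OF THE SAMPLE-BASED SCAD

### 3.1 A multi-stage sampling scheme

Let $\mathcal V_0=\{D\},\mathcal V_1,\dots,\mathcal V_m$ be nested partitions of $D$. The members of $\mathcal V_1$ are the PSUs, and those of $\mathcal V_m$ are the single elements. Units of different stages are counted separately even when they coincide as sets.

A unit $v$ has selection indicator $I_v$, inclusion probability $\pi_v>0$ and parent $v^-$, with $I_D=\pi_D=1$. Given the earlier stages, $v$ is selected with probability $I_{v^-}\pi_v/\pi_{v^-}$. Selection is independent of the data, and $w_i=1/\pi_i$. We require negative dependence.

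**C1.** Given the earlier stages, for every set $A\subset\mathcal V_k$ and each $\iota\in\{0,1\}$,
$$P(I_v=\iota\text{ for all }v\in A)\le\prod_{v\in A}P(I_v=\iota).$$

This is the condition of Panconesi and Srinivasan (1997). It holds for Poisson, simple random, rejective, Sampford and pivotal sampling (Joag-Dev and Proschan 1983; Brändén and Jonasson 2012). It is preserved when such designs are run independently in different strata or parent units.

To handle unbounded data, we extend (1). All random arrays below are, jointly with the data, independent across PSUs and independent of the selection. For $z_i\ge0$ with $0<\bar Ez<\infty$, and for $t,r>0$, define

$$d_i^z=\max_{v\ni i}\frac{\sum_{l\in v}z_l}{N\pi_v},\qquad\gamma_i(r)=\Big(1-\frac{t\,d_i^z}{r}\Big)_+,\qquad G(r)=\bar E[z\{1-\gamma(r)\}].$$

The function $G$ is continuous, bounded and non-increasing. Hence $G(r)=r$ has a unique root $\rho_z(t)$, which lies between $r$ and $G(r)$ for every $r$. The choice $z\equiv1$ gives $\rho(t)$. Since $G$ depends only on $t/r$ and is at most $t\bar E(zd^z)/r$,

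$$\rho_z(t)\le\rho_z(ht)\le h\rho_z(t)\quad(h\ge1),\qquad\rho_z(t)^2\le t\,\bar E(zd^z).\tag{3}$$

**Lemma 1.** *Assume C1.*

*(a) Let $|u_i|\le z_i$ and $W=N^{-1}\sum_iI_iw_i\gamma_i(r)u_i-\bar E\{\gamma(r)u\}$. Then*
$$P\{|W|>G(r)+r\}\le4e^{-t/(32m)}.$$
*If all $u_i\ge0$, then $P\{|W|>(G(r)+r)/2\}\le2e^{-t/(32m)}$.*

*(b) If $|u_{ij}|\le z_i$ for $j=1,\dots,\ell$, then*
$$E\max_{j\le\ell}\Big|\frac1N\sum_iI_iw_iu_{ij}-\bar Eu_j\Big|\le67m\,\rho_z(\log2\ell).$$

For single-stage Bernstein inequalities of this kind, see Bertail and Clémençon (2019).

### 3.2 Estimation and selection consistency

Let $J=\bar E\{b''(x^T\beta_0)xx^T\}$ and $\Sigma=\bar E(xx^T)$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**C2.** The function $b$ is finite on $\mathbb R$ and $b''$ is bounded.

**C3.** For some $\kappa\in(0,1]$ and $\Lambda\ge1$,
$$\lambda_{\min}(J)\ge\kappa,\quad\lambda_{\max}(\Sigma)\le1/\kappa,\quad\|J_{SS}^{-1}\|_\infty\le\Lambda,\quad\|J_{S^cS}J_{SS}^{-1}\|_\infty\le\Lambda.$$

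The dependence on $\Lambda$ is kept explicit, and "well-conditioned" means that $1/\kappa$ and $\Lambda$ are bounded. The eigenvalue bounds always permit $\Lambda\le C\sqrt{\max(s,1)}$. No irrepresentable condition is needed.

**Theorem 1.** *Assume C1–C3 and use the ordinary weights $\omega_i=I_iw_i$. Let $z_i\ge X_i|e_i|$ with $0<\bar Ez<\infty$, and let $K\ge1$ and $q\ge\max(s,1)$. If $qK\lambda\le c$ and $\beta_{\min}\ge C\lambda$, then the oracle property of order $q$ holds on an event $\mathcal A$ with*

$$P(\mathcal A^c)\le\frac{C\Lambda\rho_z(\log2p)}{\lambda}+Cq\Big[K^2\rho(\log2p)+\bar E\{X^21(X>K)\}\Big].$$

*Moreover, for $s\ge1$, $E(\|\hat\beta^o-\beta_0\|_\infty1_{\mathcal A})\le C\Lambda\rho_z(\log2s)$.*

**Remark 1.** The weighted score need not have a finite variance. If (2) fails, the same proof applies with $\|\bar E(xe)\|_\infty$ added to $\rho_z$. A fixed population satisfies our independence assumption, so by conditioning one may also let the design depend on the responses.

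**Corollary 1.** *Take the setting of Xu, Chen and Mantel (2010), conditionally on the covariates. That is, $p$ and $\beta_0$ are fixed, the responses are independent and follow the model, and both stages use simple random sampling, with bounded cluster sizes and a constant first-stage fraction. Assume C2, that $\bar EX^{2+\eta}$ is bounded for some $\eta>0$, and that $\lambda_{\min}(J)$ is bounded away from zero. Let the sample size $n\to\infty$, with $\lambda\to0$ and $\sqrt n\,\lambda\to\infty$. Then, with probability tending to one, $\hat\beta^o$ is the only stationary point and the global maximizer of $Q_n$. Moreover $\|\hat\beta^o-\beta_0\|_2=O_p(n^{-1/2})$.*

**Remark 2.** Even in the original setting, this removes the loss $\delta$ from both the rate and the tuning condition. It also drops the third regularity condition of that paper and identifies the maximizer.

### 3.3 Optimality for each design

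Equation (1) involves unsampled units, whose probabilities may be unknown to the analyst. Its root can nevertheless be estimated. Fix $\alpha\in(0,1/4]$ and $t=96m\log(p/\alpha)$, and let $\hat\rho$ solve

$$\frac1N\sum_iI_iw_i\Big(1-\frac{t\,d_i}{\hat\rho}\Big)_+=1-\hat\rho.\tag{4}$$

The left side is continuous and non-decreasing in $\hat\rho$, and it vanishes near zero. So there is a unique root in $(0,1]$. Computing it requires only $N$ and the sizes and probabilities of the selected units.

**Theorem 2.** *Assume C1–C3, with $X_i\le B$ and $|e_i|\le B$ for some $B\ge1$. Take*

$$\omega_i=I_iw_i(1-t\,d_i/\hat\rho)_+,\qquad\lambda=1536B^2\Lambda\hat\rho/\kappa.$$

*Let $\rho_\alpha=\rho(\log(p/\alpha))$ and $q\ge\max(s,1)$. If $q\Lambda\rho_\alpha\le c$ and $\beta_{\min}\ge C\Lambda\rho_\alpha$, then with probability at least $1-\alpha$ the oracle property of order $q$ holds for these weights, and*

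$$\|\hat\beta^o-\beta_0\|_\infty\le C\Lambda\rho_\alpha,\qquad\rho_\alpha/4\le\hat\rho\le C\rho_\alpha.$$

A *selector* is any rule $\hat S$, possibly randomized, that uses the sample and full knowledge of the design.

**Theorem 3.** *Fix an $m$-stage design, which need not satisfy C1, together with $p\ge1$, $\alpha\in(0,1/4]$ and a selector $\hat S$. In each case below there is a super-population as in Section 2.1, satisfying C2–C3 with $\kappa=1/5$ and $\Lambda=5$, such that $X_i=1$, $s\le1$, $\beta_{\min}\ge\beta_*$ and $P(\hat S\ne S)>\alpha$.*

*(a) The model is logistic and $0<\beta_*\le\rho(\log(p/\alpha))/(2m)$. An element drawn at random from $D$ then follows the logistic model exactly.*

*(b) The model is linear, $(z_i)$ has any prescribed law with $z_i\ge1$ and finite means, independent across PSUs, and $0<\beta_*\le\min\{1,\rho_z(\log(p/\alpha))/(4m)\}$. The residuals then satisfy $|e_i|\le2z_i$.*

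**Remark 3.** For bounded $\Lambda$, Theorems 2 and 3(a) match up to constants in finite samples. Theorem 3(b) shows that the level $\rho_z$ in Theorem 1 cannot be replaced by one of smaller order. The lower bounds use informative sampling and dependence within clusters. If both are known to be absent, an unweighted fit can do better.

**Corollary 2.** *Consider a sequence of designs satisfying C1, with $m$ fixed and $p$ arbitrary. Consider logistic regression with binary responses, $X_i\le1$ and $s\le s_0$, under C3, where $s_0\ge1$, $\kappa\le1/5$ and $\Lambda\ge5$ are fixed. The following are equivalent.*

1. *For every $\epsilon>0$, the fraction of elements with $d_i\log(2p)>\epsilon$ tends to zero.*
2. *$\rho(\log2p)\to0$.*
3. *For every $\beta_*>0$, LLA with the ordinary weights and $\lambda=\rho(\log2p)^{1/2}$ selects $S$ with probability tending to one, uniformly over super-populations with $\beta_{\min}\ge\beta_*$.*
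4. *For every $\beta_*>0$, some selector does so.*

## 4. ANALYTICAL STUDIES

We first compute $\rho(t)$ for two-stage designs that select $n_1$ of $H$ clusters, of sizes $N_h$, and then a fixed number of elements from each by simple random sampling. We take $1\le t\le n_1$.

**Selection proportional to size.** If $\pi_h=n_1N_h/N\le1$, then $d_i=1/n_1$ and $\rho(t)=(t/n_1)^{1/2}$. In Corollary 2, consistent selection is therefore possible exactly when $\log(2p)=o(n_1)$.

**Equal-probability selection.** Let $\pi_h=n_1/H$ and $N_h=\lceil(H/h)^{1/\nu}\rceil$ with $\nu>1$, and take one element per cluster. Then $N\asymp H$, $d_i=N_hH/(Nn_1)$, and

$$G(r)=\frac1N\sum_hN_h\min(1,N_h/\tau),\qquad\tau=\frac{rn_1N}{tH}.$$

For $\nu>2$ and $\tau\ge1$, this is of order $1/\tau$. For $\nu<2$ and $1\le\tau=O(H^{1/\nu})$, comparison with an integral gives the order $\tau^{1-\nu}$. Since $\rho(t)$ lies between $r$ and $G(r)$, we obtain Table 1. Its last column is the variance-based bound in (3).

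**Table 1: Order of the critical signal level**

| First stage | $\rho(t)$ | $(t\bar Ed)^{1/2}$ |
|---|---|---|
| Proportional to size | $(t/n_1)^{1/2}$ | $(t/n_1)^{1/2}$ |
| Equal probability, $\nu>2$ | $(t/n_1)^{1/2}$ | $(t/n_1)^{1/2}$ |
| Equal probability, $1<\nu<2$ | $(t/n_1)^{1-1/\nu}$ | $(t/n_1)^{1/2}H^{1/\nu-1/2}$ |

In the last row, the root-$n_1$ level is out of reach for every selector, and the variance gives the wrong answer. For $\nu=3/2$ and $H=n_1^3$, the variance-based bound does not even tend to zero, while $\rho(t)\asymp(t/n_1)^{1/3}$.

**The sparsity restriction.** Take a one-stage census of size $n$, so that Theorem 2 allows $s$ of order $(n/\log p)^{1/2}$. Let $p=s+1$ and $s\le n/4$. In the linear model, let $e_i$, $\sigma_i$ and the $s$ entries of $\zeta_i$ be independent random signs. Set $x_{iS}=\zeta_i(1+\sigma_i)/2$ and $x_{ip}=\sigma_ie_i$. Then (2) and C1–C3 hold with $B=1$, $\kappa=1/2$ and $\Lambda=2$.

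Let $\Pi$ be the projection onto the span of the active columns. It vanishes on the rows with $\sigma_i=-1$, so with the ordinary weights

$$-\nabla_pL(\hat\beta^o)=n^{-1}\sum_i\sigma_i-n^{-1}e^T\Pi e.$$

The matrix $\Pi$ is independent of $e$ and has rank $s$ with probability tending to one. Given $\Pi$, the form $e^T\Pi e$ has mean equal to the rank and variance at most $2s$. The score is thus $-s/n+O_p(n^{-1/2})$.

If $s/(n\log p)^{1/2}\to\infty$, then with probability tending to one the oracle estimator is not stationary at any $\lambda=O(\rho(\log2p))$. At this tuning level, the sparsity restriction cannot in general be relaxed by more than a factor of order $\log p$.

## 5. CONCLUDING REMARKS

For well-conditioned, sufficiently sparse logistic models with bounded covariates, under a negatively dependent multi-stage design, the root of (1) is the minimax signal level for variable selection up to constants. SCAD attains it with weights computed from the sample. With ordinary weights and unbounded data, the oracle property holds under the conditions of Theorem 1.

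The constants are conservative, and the tuning parameter in Theorem 2 requires bounds for $B$, $\kappa$ and $\Lambda$. Our upper bounds do not cover designs that violate C1, as systematic sampling may, or unbounded variance functions such as the Poisson.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

First let $u_i\ge0$, and put $U_v=N^{-1}\sum_{i\in v}\gamma_i(r)u_i$. For every $i\in v$ we have $U_v/\pi_v\le d_i^z$. If $U_v>0$, then some $i\in v$ has $d_i^z<r/t$. Also $\gamma_id_i^z\le(r/t)(1-\gamma_i)$. Therefore, for $1\le k\le m$ and $v\in\mathcal V_k$,

$$\frac{U_v}{\pi_v}\le\frac rt,\qquad\sum_{v\in\mathcal V_k}\frac{EU_v^2}{\pi_v}\le\bar E(\gamma zd^z)\le\frac rtG(r).\tag{5}$$

Let $\xi=\pm t/(16mr)$. Define $\psi_v=\xi U_v/\pi_v$ on $\mathcal V_m$, and recursively

$$\pi_v\psi_v=\sum_{v':\,v'^-=v}\pi_{v'}(e^{\psi_{v'}}-1).$$

All $\psi_v$ have the sign of $\xi$ or vanish. Write $e^{\psi I}=1+(e^\psi-1)I$ if $\xi>0$, and $e^{\psi I}=e^\psi+(1-e^\psi)(1-I)$ if $\xi<0$. In both cases the product over $v$ expands with non-negative coefficients. By C1 and $1+x\le e^x$, the sums $T_k=\sum_{v\in\mathcal V_k}I_v\psi_v$ satisfy

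$$E(e^{T_k}\mid\text{population, earlier stages})\le e^{T_{k-1}}.$$

Hence $Ee^{T_m}\le Ee^{\psi_D}$.

For $|x|\le1$ we have $|e^x-1-x|\le x^2$. Downward induction with (5) gives, for $v\in\mathcal V_k$ and $k\ge1$,

$$|\psi_v|\le\Big(1+\frac1{2m}\Big)^{m-k}\frac{|\xi|U_v}{\pi_v}\le\frac{2|\xi|U_v}{\pi_v}\le\frac1{2m}.$$

Summing the recursion over the stages yields

$$\psi_D\le\xi U_D+4\xi^2\sum_{k\ge1}\sum_{v\in\mathcal V_k}U_v^2/\pi_v.$$

Moreover $\psi_D=\sum_{h\in\mathcal V_1}Y_h$, where the variables $Y_h=\pi_h(e^{\psi_h}-1)$ are independent and $|Y_h|\le2|\xi|U_h\le1$. Thus $Ee^{Y_h}\le\exp(EY_h+EY_h^2)$. Since $T_m-\xi EU_D=\xi W$, (5) gives

$$\log Ee^{\xi W}\le8\xi^2m(r/t)G(r)=|\xi|G(r)/2.\tag{6}$$

Markov's inequality proves (a) for non-negative $u$. The general case follows from $u=u^+-u^-$.

For (b), take $t=\log2\ell$ and $r=\rho_z(t)=G(r)$. Apply (6) to the $2\ell$ arrays $u_j^\pm$ with both signs of $\xi$. By Jensen's inequality, the expected maximum of the resulting $4\ell$ variables is at most

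$$r/2+\log(4\ell)/|\xi|\le(32m+\tfrac12)r.$$

Recombining positive and negative parts doubles this. The omitted terms are bounded, for all $j$ at once, by $N^{-1}\sum_iI_iw_i(1-\gamma_i)z_i+G(r)$, whose mean is $2r$. The total is at most $(64m+3)r$. ∎

### A.2 A deterministic lemma

By C2, $b(\theta+\xi)-b(\theta)-\xi b'(\theta)\le\xi^2\sup b''/2$. The members of the exponential family are therefore uniformly sub-Gaussian. So the third central moment $b'''$ is bounded in terms of $\sup b''$. Let $M\ge1$ bound both $b''$ and $|b'''|$.

Put $g=\|\nabla L(\beta_0)\|_\infty$, $g_S=\|\nabla_SL(\beta_0)\|_\infty$ and $\hat\Sigma=N^{-1}\sum_i\omega_ix_ix_i^T$. Let $\Delta$ be the maximum of $N^{-1}\sum_i\omega_iX_i^21(X_i>K)$ and the absolute entries of $\nabla^2L(\beta_0)-J$ and $\hat\Sigma-\Sigma$.

**Lemma 2.** *Assume C2–C3, and let $K\ge1$ and $q\ge\max(s,1)$. There is $c_0>0$, depending only on $M$ and $\kappa$, with the following property. If*

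$$\lambda\ge32\Lambda g/\kappa,\qquad q(K\lambda+\Delta)\le c_0,\qquad\beta_{\min}\ge(a+1+8/\kappa)\lambda,$$

*then the oracle property of order $q$ holds and $\|\hat\beta^o-\beta_0\|_\infty\le2\Lambda g_S$.*

*Proof.* Set $r_0=\kappa^2/(4MK)$, $q_*=300q/\kappa^2$ and $\epsilon=\kappa/8$. Call $\delta\in\mathbb R^p$ *compressible* if $\|\delta\|_1^2\le q_*\|\delta\|_2^2$. Every vector with at most $2q$ non-zero entries is compressible. We take $c_0$ as small as the steps below require.

*Step 1: curvature and remainder.* Let $\|u\|_1\le r_0$. Moving from $\beta_0$ to $\beta_0+u$ changes $b''(x_i^T\beta)$ by at most $MK\|u\|_1\le\kappa^2/4$ if $X_i\le K$, and by at most $M$ otherwise. Also $\delta^T\hat\Sigma\delta\le\|\delta\|_2^2/\kappa+\Delta\|\delta\|_1^2$. Hence, for compressible $\delta$,

$$\delta^T\nabla^2L(\beta_0+u)\delta\ge\tfrac34\kappa\|\delta\|_2^2-3M\Delta\|\delta\|_1^2\ge\tfrac\kappa2\|\delta\|_2^2.\tag{7}$$

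Let $R(u)=\nabla L(\beta_0+u)-\nabla L(\beta_0)-Ju$. Taylor's formula, with the same split, gives

$$\|R(u)\|_\infty\le\Delta\|u\|_1+\tfrac12MK\,u^T\hat\Sigma u+M\Delta\|u\|_1\le\frac{MK}\kappa\|u\|_2^2+3M\Delta\|u\|_1.\tag{8}$$

*Step 2: the oracle estimator.* Suppose $s\ge1$. For $u$ supported on $S$ with $\|u\|_1\le r_0$, (7) gives

$$L(\beta_0+u)-L(\beta_0)\ge-g_S\|u\|_1+\tfrac\kappa4\|u\|_2^2.$$

Since $g_S\le\lambda$, this is positive when $\|u\|_1=r_0/2$. By convexity and (7), $\hat\beta^o$ exists and is unique. The error $u=\hat\beta^o-\beta_0$ satisfies

$$\|u\|_1<r_0/2,\qquad\|u\|_2\le4\sqrt s\,g_S/\kappa,\qquad\|u\|_1\le4sg_S/\kappa.$$

By (8), $\|R(u)\|_\infty\le g_S$. The equation $\nabla_SL(\hat\beta^o)=0$ reads $u_S=-J_{SS}^{-1}\{\nabla_SL(\beta_0)+R_S(u)\}$. Substituting it into the other coordinates of the gradient, we get

$$\|u\|_\infty\le2\Lambda g_S\le\lambda,\qquad\|\nabla L(\hat\beta^o)\|_\infty\le2g+2\Lambda g\le\epsilon\lambda.\tag{9}$$

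If $s=0$, then $\hat\beta^o=0$ and (9) is immediate.

The signs are therefore correct, and $|\hat\beta_j^o|\ge(a+1/\epsilon)\lambda$ on $S$. Define the non-negative convex function

$$\mathcal E(\delta)=L(\hat\beta^o+\delta)-L(\hat\beta^o)-\nabla L(\hat\beta^o)^T\delta.$$

For small $\delta\ne0$, the increase in $-Q_n/N$ from $\hat\beta^o$ to $\hat\beta^o+\delta$ is at least $\mathcal E(\delta)+(1-\epsilon)\lambda\|\delta_{S^c}\|_1$. This is positive, by (7) in the case $\delta_{S^c}=0$. So O1 holds.

Next, $\mathcal E(h\delta)\le h\mathcal E(\delta)$ for $0<h\le1$. Apply (7), taking $h=r_0/(2\|\delta\|_1)$ in the second case below. For compressible $\delta$ we obtain

$$\mathcal E(\delta)\ge\begin{cases}\frac\kappa4\|\delta\|_2^2,&\|\delta\|_1<r_0/2,\\[2pt]\frac{\kappa r_0}{8q_*}\|\delta\|_1\ge2\lambda\|\delta\|_1,&\|\delta\|_1\ge r_0/2.\end{cases}\tag{10}$$

*Step 3: contraction.* For $\beta'=\hat\beta^o+\delta'$, let

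$$A_1=\{j\in S:|\delta_j'|>\lambda/\epsilon\},\qquad A_2=\{j\notin S:|\delta_j'|>\lambda\},\qquad\Psi(\delta')=|A_1|+\epsilon^2|A_2|.$$

Then $\Psi(\delta')\le\epsilon^2\|\delta'\|_2^2/\lambda^2$. The slope $\phi_\lambda'(|\beta_j'|)$ equals $0$ on $S\setminus A_1$, equals $\lambda$ outside $S\cup A_2$, and always lies in $[0,\lambda]$.

Suppose $F_{\beta'}(\hat\beta^o+\delta)\le F_{\beta'}(\hat\beta^o)$. By (9) and the Cauchy–Schwarz inequality,

$$\mathcal E(\delta)+\tfrac78\lambda\|\delta_{(S\cup A_2)^c}\|_1\le\lambda\|\delta_{A_1}\|_1+\epsilon\lambda\|\delta_{A_2}\|_1\le\lambda\Psi(\delta')^{1/2}\|\delta\|_2.\tag{11}$$

In particular $\mathcal E(\delta)\le\lambda\|\delta\|_1$. If $\delta$ is compressible, (10) forces $\|\delta\|_1<r_0/2$, and then

$$\|\delta\|_2\le\frac\lambda{2\epsilon}\Psi(\delta')^{1/2}\le\tfrac12\|\delta'\|_2,\qquad\Psi(\delta)\le\tfrac14\Psi(\delta').\tag{12}$$

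*Step 4: O2 and O3.* For a stationary point with at most $q$ non-zero entries, (12) applies with $\delta=\delta'$ and gives $\delta=0$. If $q\ge p$, every vector is compressible, so (9) and (10) show that $L$ is coercive. A global maximizer of $Q_n$ then exists and is stationary. This proves O2.

At $\beta'=0$ we have $\Psi(\delta')\le s$. Whenever $\Psi(\delta')\le s$, we have $|S\cup A_2|\le65s/\kappa^2$. The first inequality in (11) gives $\|\delta\|_1\le\frac{15}7\|\delta_{S\cup A_2}\|_1$, so every $\delta$ in the level set of Step 3 is compressible. That level set is thus bounded, the LLA step exists, and (12) applies to it.

Each step divides $\Psi$ by at least four, and $\Psi$ is either zero or at least $\epsilon^2$. It therefore vanishes within $C\log(2q)$ steps. By (12), all later iterates equal $\hat\beta^o$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

By (2) and Lemma 1(b), $Eg\le C\rho_z(\log2p)$ and $Eg_S\le C\rho_z(\log2s)$.

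To bound $\Delta$, split each of the $2p^2$ matrix entries according to whether $X_i\le K$. The first parts are bounded by $MK^2$, so Lemma 1(b) applies with $z\equiv1$ after rescaling. The second parts are dominated by $MX_i^21(X_i>K)$. With (3), this gives

$$E\Delta\le CK^2\rho(\log2p)+C\bar E\{X^21(X>K)\}.$$

Take $c\le c_0/2$ and $\mathcal A=\{g\le\kappa\lambda/(32\Lambda),\ q\Delta\le c_0/2\}$. Markov's inequality and Lemma 2 prove Theorem 1.

In Corollary 1, simple random sampling satisfies C1, and C3 holds with bounded $1/\kappa$ and $\Lambda$. Cluster sizes are bounded and all $\pi_v$ are bounded away from zero, so $\bar E(zd^z)=O(\bar Ez^2/N)$. For $z_i=X_i|e_i|$ we have $\bar Ez^2\le M\bar EX^2$. By (3), both $\rho_z$ and $\rho$ are $O(n^{-1/2})$. Finally, $\bar E\{X^21(X>K)\}=O(K^{-\eta})$. Apply Theorem 1 with $q=p$ and $K\to\infty$ slowly enough. ∎

### A.4 Proof of Theorem 2

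Take $z\equiv1$ and $\rho=\rho(t)$. Let $\hat G(r)=1-N^{-1}\sum_iI_iw_i\gamma_i(r)$. This function is non-increasing, has mean $G(r)$, and satisfies $\hat G(\hat\rho)=\hat\rho$.

Apply Lemma 1(a) to $u\equiv1$ at $r=\rho/4$ and at $r=4\rho$. Apply it also at $r=4\rho$ to the $p+2p^2$ arrays

$$x_{ij}e_i/B^2,\qquad x_{ij}x_{il}/B^2,\qquad b''(x_i^T\beta_0)x_{ij}x_{il}/(MB^2).$$

All these bounds hold together, except with probability at most $16p^2(\alpha/p)^3\le\alpha$. We work on that event.

Since $G(\rho/4)\ge\rho\ge G(4\rho)\ge0$,

$$\hat G(\rho/4)\ge3\rho/8,\qquad-2\rho\le\hat G(4\rho)\le7\rho/2.$$

Hence $\rho/4<\hat\rho<4\rho$. Each $\gamma_i(r)$ is non-decreasing in $r$, so

$$\frac1N\sum_iI_iw_i|\gamma_i(4\rho)-\gamma_i(\hat\rho)|=\hat G(\hat\rho)-\hat G(4\rho)\le6\rho.$$

For each of the arrays above, it follows that

$$\Big|\frac1N\sum_i\omega_iu_i-\bar Eu\Big|\le6\rho+\{G(4\rho)+4\rho\}+G(4\rho)\le12\rho.$$

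With $K=B$, this gives $g\le12B^2\rho$ and $\Delta\le12MB^2\rho$. Our choice of $\lambda$ then satisfies $32\Lambda g/\kappa\le\lambda\le C\Lambda\rho$. By (3), $\rho_\alpha\le\rho\le96m\rho_\alpha$, and Lemma 2 completes the proof. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

Take $z\equiv1$ in case (a). Let $t=\log(p/\alpha)$, $\rho=\rho_z(t)$ and $Z_v=\sum_{i\in v}z_i$, and define

$$\vartheta_v=\min\Big\{1,\frac{tZ_v}{N\pi_v\rho}\Big\},\qquad\mu_k=\frac1N\sum_{v\in\mathcal V_k}E(Z_v\vartheta_v).$$

Since $1-\gamma_i(\rho)=\max_{v\ni i}\vartheta_v$, we have $\max_k\mu_k\le\rho\le\sum_k\mu_k$. Fix a stage $k$ with $\mu_k\ge\rho/m$. Then

$$\sum_{v\in\mathcal V_k}\pi_vE\vartheta_v^2\le t\mu_k/\rho\le t.\tag{13}$$

*The populations.* Let $0<\sigma\le1/4$. Given $z$, draw independent pairs $(x_v,\varepsilon_v)$ for $v\in\mathcal V_k$, with $x_v$ uniform on $\{-1,1\}^p$ and $\varepsilon_v\in\{-1,1\}$. Under $P_0$, let $E(\varepsilon_v\mid x_v,z)=0$. Under $P_j$, for $j=1,\dots,p$, let it equal $\sigma\vartheta_vx_{vj}$. For $i\in v$, set $x_i=x_v$, with $y_i=(1+\varepsilon_v)/2$ in case (a) and $y_i=z_i\varepsilon_v$ in case (b).

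The PSUs are independent and $\Sigma$ is the identity matrix. Under $P_0$, $\beta_0=0$. Under $P_j$, consider an element $(Y,x)$ drawn at random from $D$.

- In case (a), $P(Y=1\mid x)=(1+\sigma\mu_kx_j)/2$. This is the logistic model with the single coefficient $2\operatorname{artanh}(\sigma\mu_k)\ge2\sigma\mu_k$. Since $\mu_k\le1$, $J$ is a multiple of the identity, with factor at least $15/64$.
- In case (b), $E(Y\mid x)=\sigma\mu_kx_j$ and $J$ is the identity.

In both cases (2) and C3 hold, and $\sigma$ can be chosen to make the coefficient equal to $\beta_*$. In case (b), $|e_i|\le z_i+\beta_*\le2z_i$.

*The testing bound.* Reveal to the selector all $z_i$, all selection indicators, and $(x_v,\varepsilon_v)$ for every selected $v\in\mathcal V_k$. These determine the sample. A sign with mean $\theta$ has Kullback–Leibler divergence at most $\theta^2$ from a fair sign. By (13), the laws of the revealed data satisfy

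$$\mathrm{KL}(P_j\|P_0)\le\sigma^2t\le t/16.$$

Suppose the selector erred with probability at most $\alpha$ under each of $P_0,\dots,P_p$. Then some $j$ has $P_0(\hat S=\{j\})\le\alpha/p$, while $P_j(\hat S=\{j\})\ge3/4$. As in Fano's method, the data-processing inequality gives

$$\mathrm{KL}(P_j\|P_0)\ge\tfrac34t-\log2\ge t/4,$$

because $t\ge\log4$. This contradiction proves Theorem 3.

For Corollary 2, take $t=\log2p$. Statement 1 is equivalent to $G(r)\to0$ for every fixed $r>0$. That in turn is equivalent to statement 2, because $\rho$ lies between $r$ and $G(r)$. Theorem 1, with $z\equiv1$, $K=1$ and $q=s_0$, shows that statement 2 implies statement 3, which clearly implies statement 4. If statement 2 fails, then $\rho(\log4p)$ is bounded away from zero along a subsequence. Theorem 3(a) with $\alpha=1/4$ then rules out statement 4. ∎
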